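\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathds{1}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\err}{err}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Steering networks to equilibria of concave Cournot games without communication links or demand data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Persis and Monshizadeh steer a second-order network to the Cournot-Nash equilibrium of a linear-quadratic market, using a communication graph and the slopes of the demand. We propose a time-varying controller that uses neither. Each node needs its own cost, capacity and output, a shared clock, and either a preassigned weight or private coin tosses. For convex costs and an unknown nonlinear demand with bi-Lipschitz aggregate, every solution approaches the set of first-order Cournot points, which are Cournot-Nash equilibria when profits are concave. The network coupling is either strictly convex and able to carry every admissible injection, or sinusoidal, nondegenerate and sufficiently strong. At a regular equilibrium the error is $O(t^{-1/2})$ up to an arbitrarily slowly growing factor. No deterministic controller that is ignorant of the demand, even a centralized one, achieves $o(t^{-1/2})$ for all linear-quadratic utilities and all integrable disturbances.
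\end{abstract}

\section{Introduction}
Feedback controllers for power and flow networks are increasingly asked to settle at a steady state with an economic meaning. When producers have market power, a natural target is the Cournot-Nash equilibrium. De Persis and Monshizadeh \cite[Theorem 3]{dpm} reach it with a distributed pricing mechanism under three restrictions. Costs and utilities are linear-quadratic, and every participant is active. Local prices are exchanged over a connected graph. Finally, each node knows the slope of its own demand and the slope $\alpha^*$ of the aggregate inverse demand.

The work closest to these restrictions falls into two groups. The first concerns economic dispatch. Distributed averaging control has been extended to classes of non-quadratic costs \cite{simpson,jiang}. Without communication links, near-optimal dispatch is obtained in \cite{zhang}, prices are recovered from the frequency when inertia and damping are known in \cite{liu}, and dispatch data are sent through the grid itself in \cite{powertalk}. The optimality conditions of dispatch do not involve the slope of the demand, whereas those of a Cournot game do.

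The second group concerns equilibrium seeking. Schemes with a plant in the loop \cite{belgioioso,agarwal,wen} use a model of the players' objectives. Payoff-based schemes \cite{frihauf,krilasevic,bravo} let each player measure its payoff instead, and their nonlocal guarantees typically rest on monotonicity of the game. In the problem of \cite{dpm} with unknown demand, a node has neither a model nor a measurement of its Cournot payoff, because nobody announces the market-clearing price.

This paper removes the three restrictions together. Theorem \ref{t:main} covers convex costs, binding capacities, inactive producers and unknown nonlinear demands with bi-Lipschitz aggregate. It gives global convergence to the set of first-order Cournot points, with no monotonicity or uniqueness assumption. These points are Cournot-Nash equilibria when profits are concave, as \cite[Definition 1]{dpm} requires of a Cournot game. The theorem is also global for the swing equation with nondegenerate and sufficiently strong coupling, where the result of \cite{dpm} is local. At regular equilibria it gives the convergence exponent $1/2$. Theorem \ref{t:lower} shows that no deterministic controller that is ignorant of the demand and tolerates integrable disturbances can improve this exponent.

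The result has two costs. First, the controller uses a shared clock and probes the network forever with vanishing amplitude, so it yields convergence and not an asymptotically stable rest point. We show that such a rest point is impossible when the demand is unknown. When local slopes and communication are available, we recover global asymptotic stability in the linear-quadratic case without knowledge of $\alpha^*$. This supplies the guarantee left open in \cite[Remark 7]{dpm}, once the estimate used there is clipped at zero. Second, injections are bounded and the network must be able to carry all of them, while \cite{dpm} asks this only of the equilibrium injection. For strictly convex couplings with flows unbounded in both directions, both conditions hold automatically.

Several tools are borrowed. Signalling through the physical layer is the idea behind power talk \cite{powertalk}. Vanishing finite differences and two time scales come from stochastic approximation \cite{kw,borkar}, and the reduction of a Cournot game to one scalar equation is classical \cite{sy}. The lower bound adapts the uninformative prices of dynamic pricing \cite{broder}.

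Section \ref{s:market} describes the market. Section \ref{s:main} presents the controller and the main theorem. Section \ref{s:case} uses linear-quadratic markets to examine what can be improved, and Section \ref{s:concl} concludes.

\section{Cournot competition}\label{s:market}
This section defines the target of the controller and describes it by a single parameter, the slope of the aggregate demand. We write $[r]_+=\max\{r,0\}$.

\subsection{Producers and consumers}
Each node $i\in\{1,\dots,n\}$ hosts a producer with production $P_{gi}\in[0,\bar P_i]$ and cost $C_i$. It also hosts price-taking consumers, whose demand at the local price $p_i$ is $P_{di}=\pi_i(p_i)$.

\begin{assum}\label{a:cost}
Each $C_i:\R_{\ge0}\to\R$ is convex, nondecreasing and continuously differentiable, and $0<\bar P_i<\infty$.
\end{assum}

\begin{assum}\label{a:demand}
Each $\pi_i:\R\to\R$ is nonincreasing, locally Lipschitz and bounded below. For some $\bar q>\min_iC_i'(0)$, the aggregate demand $\pi=\sum_i\pi_i$ maps $(-\infty,\bar q]$ bijectively onto $\R_{\ge0}$, with a locally Lipschitz inverse $u$.
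\end{assum}

Thus $\pi(\bar q)=0$, and there are constants such that
\begin{equation}\label{e:slopes}
0<\underline\sigma\le\frac{\pi(r)-\pi(r')}{r'-r}\le\overline\sigma,\qquad 0\le r<r'\le\bar q .
\end{equation}
The controller will know none of $\pi_i$, $\bar q$, $\underline\sigma$, $\overline\sigma$. Assumption \ref{a:demand} holds for the utility maximizers of \cite[Assumption 2]{dpm} if the utilities are $C^2$ with $U_i''<0$ and $\max_iU_i'(0)>\min_iC_i'(0)$.

The profit of producer $i$ is
\[
\Pi_i(P_g)=u(\ones^\top P_g)P_{gi}-C_i(P_{gi}).
\]
A Cournot-Nash equilibrium is a vector $P_g^\star$ at which each $P_{gi}^\star$ maximizes $\Pi_i$ over $[0,\bar P_i]$, the other productions being fixed. Together with the common price $u(\ones^\top P_g^\star)$ and the demands at that price, it forms a \emph{Cournot-Nash triple}. We say that \emph{profits are concave} if each $\Pi_i$ is concave in $P_{gi}\in\R_{\ge0}$. This is an additional hypothesis: it fails at the convex kink in \cite[Example 1]{dpm}.

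\subsection{Supply-demand matching}
A producer that faces the price $q$ and believes the demand slope to be $-\sigma<0$ supplies
\[
s_i(q,\sigma)=\arg\max_{0\le z\le\bar P_i}\Big\{qz-\frac{z^2}{2\sigma}-C_i(z)\Big\}.
\]
Equivalently, $z=s_i(q,\sigma)$ is the point of $[0,\bar P_i]$ satisfying
\begin{equation}\label{e:vi}
\big(q-z/\sigma-C_i'(z)\big)(z'-z)\le0\quad\text{for all }z'\in[0,\bar P_i].
\end{equation}
The excess supply is $F(q,\sigma)=\sum_is_i(q,\sigma)-\pi(q)$.

\begin{lem}\label{l:supply}
Let Assumptions \ref{a:cost} and \ref{a:demand} hold.
\begin{enumerate}
\item The map $s_i$ is locally Lipschitz on $\R\times\R_{>0}$ and nondecreasing in both arguments. For each $q>C_i'(0)$ there is $c>0$ with $s_i(q,\sigma)\ge c\min\{\sigma,1\}$ for all $\sigma>0$.
\item The function $F(\cdot,\sigma)$ has a unique zero $\varphi(\sigma)$ in $(0,\bar q)$. The map $\varphi$ is nonincreasing and locally Lipschitz.
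\end{enumerate}
\end{lem}
\begin{proof}
The proof is in the Appendix.
\end{proof}

Each belief $\sigma$ therefore determines a balanced triple of productions, demands and prices,
\[
X(\sigma)=\big(\col(s_i(\varphi(\sigma),\sigma)),\ \col(\pi_i(\varphi(\sigma))),\ \varphi(\sigma)\ones\big),
\]
and $X$ is locally Lipschitz.

\subsection{Consistent slopes and the Cournot-Nash equilibrium}
For $q\in(0,\bar q)$, let $\Sigma(q)$ be the closed interval between the lower and upper limits of the quotient in \eqref{e:slopes} as $r,r'\to q$.

\begin{definition}
The set of consistent slopes is $\mathcal S=\{\sigma>0:\sigma\in\Sigma(\varphi(\sigma))\}$, and the set of Cournot candidates is $\mathcal X=X(\mathcal S)$. A candidate $X(\sigma^\star)$ with $\sigma^\star\in\mathcal S$ is regular if each $\pi_i$ has a Lipschitz derivative near $\varphi(\sigma^\star)$ and, for some $\kappa>0$ and all $\sigma$ near $\sigma^\star$,
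\begin{equation}\label{e:regular}
(\sigma-\sigma^\star)h(\sigma)\ge\kappa(\sigma-\sigma^\star)^2,\qquad h(\sigma):=\sigma+\pi'(\varphi(\sigma)).
\end{equation}
\end{definition}

The term candidate is from \cite{tx}. If $\pi$ is $C^1$ on $(0,\bar q)$, consistency means $1/\sigma=-u'(\ones^\top P_g)$, and \eqref{e:vi} is the first-order condition for maximizing $\Pi_i$. If the $\pi_i$ are $C^2$ and $\pi$ is concave on $(0,\bar q)$, then $\pi'\circ\varphi$ is nondecreasing. In that case there is exactly one candidate, and it is regular with $\kappa=1$.

\begin{proposition}\label{p:nash}
Under Assumptions \ref{a:cost} and \ref{a:demand}, the set $\mathcal X$ is nonempty. If profits are concave, each of its elements is a Cournot-Nash triple.
\end{proposition}
\begin{proof}
The sets where $\sigma<\min\Sigma(\varphi(\sigma))$ and where $\sigma>\max\Sigma(\varphi(\sigma))$ are open and disjoint, and both are nonempty by \eqref{e:slopes}. They cannot cover $\R_{>0}$, so $\mathcal S\ne\emptyset$.

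Let $\sigma\in\mathcal S$, $q=\varphi(\sigma)$ and $z=s_i(q,\sigma)$, and regard $\Pi_i$ as a concave function of $P_{gi}$ alone. If $z=0$, its right derivative at $z$ is $q-C_i'(0)$. If $z>0$ and $\sigma'$ is an endpoint of $\Sigma(q)$, then $q-z/\sigma'-C_i'(z)$ is a limit of difference quotients of $\Pi_i$ over intervals shrinking to $z$, hence a supergradient at $z$. Supergradients form an interval, so in both cases $q-z/\sigma-C_i'(z)$ is one. By \eqref{e:vi}, $z$ maximizes $\Pi_i$ on $[0,\bar P_i]$.
\end{proof}

\begin{example}\label{x:lq}
The market of \cite[Theorem 3]{dpm} has $C_i(z)=\frac12Q_{gi}z^2+b_{gi}z$ and $\pi_i(p)=Q_{di}^{-1}(b_{di}-p)$. Hence $u(Z)=\beta^*-\alpha^*Z$, with $1/\alpha^*=\sum_iQ_{di}^{-1}$ and $\beta^*=\alpha^*\sum_iQ_{di}^{-1}b_{di}$. To make $\pi_i$ bounded below, freeze it above any price larger than $\beta^*$; this leaves the game unchanged. Under the positivity condition \cite[(23)]{dpm}, and with capacities that do not bind, $\mathcal S=\{1/\alpha^*\}$ and $X(1/\alpha^*)$ is the triple \cite[(29)]{dpm}. It is regular.
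\end{example}

\section{Cournot-Nash optimal networks without communication links}\label{s:main}
We first show that each node can read the total imbalance from its own output. We then build the pricing mechanism on this fact.

\subsection{Network dynamics}
On a connected graph with edge set $\mathcal E$, let $H(x)=\sum_{\{i,j\}\in\mathcal E}H_{ij}(x_i-x_j)$, where each edge has a fixed orientation. We study the network of \cite{dpm} with an added disturbance:
\begin{equation}\label{e:net}
\dot x=y,\qquad M\dot y=-Dy-\nabla H(x)+v+\nu,\qquad v=P_g-P_d .
\end{equation}
The matrices $M$ and $D$ are diagonal and positive definite. The disturbance $\nu$ is measurable and bounded, and its primitive $\mu(t)=\int_0^t\nu$ is bounded. Put
\[
d=\ones^\top D\ones,\qquad \xi=x-\ones\ones^\top Dx/d\ \in\ \Xi:=\{\xi:\ones^\top D\xi=0\}.
\]
Then $H(x)=H(\xi)$ and $\ones^\top\nabla H=0$. With nonnegative prices, $v$ lies in the box $\mathcal B=\prod_i[-\pi_i(0),\bar P_i-\inf\pi_i]$.

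\begin{assum}\label{a:net}
One of the following holds.
\begin{enumerate}
\item[(a)] Each $H_{ij}$ is $C^1$ and strictly convex with minimum at zero, and the steady-state equation $\nabla H(\xi)=v-D\ones\ones^\top v/d$ is solvable for every $v\in\mathcal B$.
\item[(b)] $H=\lambda U$, where $U(x)=-\sum_{\{i,j\}\in\mathcal E}b_{ij}\cos(x_i-x_j)$ with $b_{ij}>0$, all critical points of $U$ on $\Xi$ are nondegenerate, and $\lambda\ge\lambda_0$.
\end{enumerate}
\end{assum}

The threshold $\lambda_0$ is constructed in the proof of Lemma \ref{l:bounded}. It depends on $M,D,U,\mathcal B$ and $\sup|\nu|$, and not on the initial state. Nondegeneracy always holds on a tree, since the Hessian is then diagonal in edge coordinates, with entries $\pm b_{ij}$ at critical points. Solvability in (a) is automatic if every $H_{ij}'$ is onto $\R$, because $H(\xi)-v^\top\xi$ then has a minimizer on $\Xi$.

\begin{lem}\label{l:bounded}
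Let Assumption \ref{a:net} hold and let $v(t)\in\mathcal B$ be measurable. Every solution of \eqref{e:net} extends to all $t\ge0$ and has $(\xi,y)$ bounded. Moreover, $\xi(t)$ eventually stays in a compact subset of $\Xi$ on which $\nabla H$ is injective.
\end{lem}
\begin{proof}
The proof is in the Appendix.
\end{proof}

\begin{lem}\label{l:average}
Along each solution in Lemma \ref{l:bounded} there is a constant $B$ such that, for all $i$, $t\ge0$ and $T>0$,
\[
\Big|\frac1T\int_t^{t+T}y_i-\frac1{dT}\int_t^{t+T}\ones^\top v\Big|\le\frac BT .
\]
\end{lem}
\begin{proof}
We have $y_i=\dot\xi_i+\ones^\top Dy/d$ and $\ones^\top Dy=\ones^\top(v+\nu-M\dot y)$. Hence $y_i-\ones^\top v/d$ is the derivative of the bounded function $\xi_i+\ones^\top(\mu-My)/d$.
\end{proof}

The lemma does not require transients to decay. For this reason one schedule will serve for all networks.

\subsection{Dynamic pricing mechanism}
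Fix a nonincreasing sequence $\eta_k\to0$ with $(k+1)^{-1/4}\le\eta_k\le1$, and set
\begin{equation}\label{e:schedule}
a_0=1,\qquad a_{k+1}=\frac{a_k}{1+\eta_k^3},\qquad T_k=\frac1{(a_k\eta_k)^2}.
\end{equation}
Since $\log(1+r)\ge r/2$ on $[0,1]$, we have
\begin{equation}\label{e:small}
a_k\le\exp(-k^{1/4}/2),\qquad a_k=o(\eta_k^2),\qquad\sum_k\eta_k^2=\infty .
\end{equation}
Node $i$ holds a weight $w_i\ge0$, with $\sum_iw_i=1$. One may take $w_i=1/n$, or give weight one to a reference node. Corollary \ref{c:random} dispenses with the weights.

Node $i$ stores a price $q_i\ge0$ and a slope $\sigma_i>0$, both initialized arbitrarily. Round $k=0,1,\dots$ consists of four consecutive windows of length $T_k$. With $z_i=\min\{s_i(q_i,\sigma_i),\bar P_i-a_k\}$, the node applies
\begin{equation}\label{e:windows}
\begin{array}{c|cccc}
\text{window}&0&1&2&3\\\hline
P_{gi}&z_i&z_i+a_kw_i&z_i+a_kw_i\eta_kq_i&z_i\\
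p_i&q_i&q_i&q_i&q_i+a_k
\end{array}
\end{equation}
with productions clipped to $[0,\bar P_i]$. Let $Y_i^r$ be the average of $y_i$ over window $r$, and let
\[
\hat q_i=\frac{Y_i^2-Y_i^0}{\eta_k(Y_i^1-Y_i^0)},\qquad
\hat\sigma_i=\frac{Y_i^3-Y_i^0}{Y_i^1-Y_i^0},
\]
both taken as zero if $Y_i^1=Y_i^0$. The values for the next round are
\begin{equation}\label{e:update}
q_i^+=\sat_k(\hat q_i-\eta_kY_i^0),\qquad
\sigma_i^+=\max\{\eta_k,\ \sigma_i+\eta_k^2(\hat\sigma_i-\sigma_i)\},
\end{equation}
where $\sat_k$ is the projection onto $[0,1/\eta_k]$.

Window 0 measures the imbalance, and window 1 calibrates the unknown gain $1/d$. Window 2 reveals a weighted average of the prices, and window 3 reveals the aggregate slope. The analysis uses the following estimate several times.

\begin{lem}\label{l:recursion}
Suppose that $0\le N_{k+1}\le(1-\theta_k)N_k+\theta_kr_k$ and $c\eta_k^2\le\theta_k\le1$ for some $c>0$ and all large $k$. If $r_k\to0$, then $N_k\to0$. If $r_k=O(b_k)$, where $b_k=a_k$ or $b_k=a_k/\eta_k$, then $N_k=O(b_k)$.
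\end{lem}
\begin{proof}
The proof is in the Appendix.
\end{proof}

We can now state the main result. Let $k(t)$ be the round in progress at time $t$.

\begin{theorem}\label{t:main}
Let Assumptions \ref{a:cost}--\ref{a:net} hold. Every solution of the closed loop \eqref{e:net}, \eqref{e:windows}, \eqref{e:update} has the following properties.
\begin{enumerate}
\item The distance from $(P_g,P_d,p)(t)$ to $\mathcal X$ tends to zero. If $\mathcal X$ is finite, the triple converges. If profits are concave, each of its limit points is a Cournot-Nash triple.
\item If $\nu(t)\to0$, then $y(t)\to0$. If the triple also converges, then $\xi(t)$ converges to a steady state for the limiting injection.
\item If the triple converges to a regular candidate $X^\star$, then
\[
|(P_g,P_d,p)(t)-X^\star|=O\big(t^{-1/2}\eta_{k(t)}^{-7/2}\big).
\]
For $\eta_k=(k+1)^{-1/4}$ this is $O(t^{-1/2}\log^{7/2}t)$. Given any nondecreasing unbounded function $\omega\ge1$, the choice $\eta_k=\max\{(k+1)^{-1/4},\omega(k)^{-2/7}\}$ makes it $O(t^{-1/2}\omega(t))$.
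\end{enumerate}
\end{theorem}

\begin{proof}
Prices are nonnegative, so $v(t)\in\mathcal B$ and Lemmas \ref{l:bounded} and \ref{l:average} apply. Throughout, $k$ is large, the index $k$ is usually omitted, and constants may depend on the solution.

\emph{Step 1: the measurements.} Define
\[
q=\sum_iw_iq_i,\qquad \Delta=\sum_i\big(z_i-\pi_i(q_i)\big),\qquad
\gamma=\sum_i\frac{\pi_i(q_i)-\pi_i(q_i+a)}a .
\]
The imbalance $\Delta$ is bounded. Since $a\le\min_i\bar P_i$ and $\eta q_i\le1$, the clipping in \eqref{e:windows} is inactive. The values of $\ones^\top v$ in the four windows are then $\Delta$, $\Delta+a$, $\Delta+a\eta q$ and $\Delta+a\gamma$. By Lemma \ref{l:average}, $dY_i^r$ equals the corresponding value up to $O(a^2\eta^2)$. Using $\eta q\le1$, we obtain
\begin{equation}\label{e:estimates}
\hat q_i=q+O(a\eta),\qquad\hat\sigma_i=\gamma+O\big(a\eta^2(1+\gamma)\big).
\end{equation}
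Thus every $q_i^+$, and hence also their weighted mean, satisfies the same estimate:
\begin{equation}\label{e:q}
q_i^+,\ q^+=\sat_k(q-\eta\Delta/d)+O(a\eta).
\end{equation}
Applied to the previous round, with $a_{k-1}\le2a_k$, this gives
\begin{equation}\label{e:agree}
q_i-q=o(a).
\end{equation}

\emph{Step 2: the price falls below $\bar q$.} Choose $j$ and $r_0,r_1$ with $C_j'(0)<r_0<r_1<\bar q$. Suppose first that $q\ge r_1$. Then $q_j\ge r_0$ and $\sigma_j\ge\eta$, so $z_j\ge c\eta$ by Lemma \ref{l:supply}. By \eqref{e:agree} and \eqref{e:slopes},
\[
\sum_i\pi_i(q_i)\le\pi(q-a)\le\overline\sigma\big([\bar q-q]_++a\big).
\]
Also $q-\eta\Delta/d\ge0$, so the projection in \eqref{e:q} does not increase its argument. Therefore
\[
q^+\le q+\frac{\eta\overline\sigma}d[\bar q-q]_+-\frac{c\eta^2}d+O(a\eta)
\le\max\{q,\bar q\}-\frac{c\eta^2}{2d}.
\]
If $q<r_1$, then $q^+\le r_1+o(1)$, and the final bound holds as well. Since $\sum\eta_k^2=\infty$, the price $q$ reaches $[0,\bar q]$ and remains there. The same bound and $a=o(\eta^2)$ then give $0\le q<q+a\le\bar q$ in all late rounds.

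\emph{Step 3: the slopes agree.} By \eqref{e:agree} and the Lipschitz property of the $\pi_i$,
\begin{equation}\label{e:gamma}
\gamma=\frac{\pi(q)-\pi(q+a)}a+o(1).
\end{equation}
By \eqref{e:slopes} and \eqref{e:estimates}, both $\gamma$ and $\hat\sigma_i$ approach $[\underline\sigma,\overline\sigma]$. In particular $\sigma_i,\hat\sigma_i\ge\eta$, so the maximum in \eqref{e:update} is attained by its second argument and
\begin{equation}\label{e:sigma}
\sigma_i^+=\sigma_i+\eta^2\big(\gamma-\sigma_i+O(a)\big).
\end{equation}
Write $\sigma$ for the slope stored at node 1. Apply Lemma \ref{l:recursion} to the distance from $\sigma_i$ to $[\underline\sigma,\overline\sigma]$, and then to $|\sigma_i-\sigma|$. It follows that eventually $\sigma_i\in[\underline\sigma/2,2\overline\sigma]$, and that $\sigma_i-\sigma=O(a)$.

\emph{Step 4: the market clears.} We now have $\Delta=F(q,\sigma)+O(a)$. On $[0,\bar q]$, the difference quotients of $F(\cdot,\sigma)$ lie between $\underline\sigma$ and a constant. Hence $q-\eta F(q,\sigma)/d$ lies between $q$ and $\varphi(\sigma)$, and is fixed by $\sat_k$. Since $\sat_k$ is nonexpansive, \eqref{e:q} shows that $e=q-\varphi(\sigma)$ satisfies
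\begin{equation}\label{e:e}
|e^+|\le(1-\eta\underline\sigma/d)|e|+O(a\eta)+O(|\sigma^+-\sigma|).
\end{equation}
As $\sigma^+-\sigma=O(\eta^2)$, Lemma \ref{l:recursion} gives $e\to0$. Moreover, throughout the round,
\begin{equation}\label{e:triple}
(P_g,P_d,p)=X(\sigma)+O(|e|+a).
\end{equation}

\emph{Step 5: the slope becomes consistent.} Let $\sigma^\circ>0$ lie outside $\mathcal S$. Assume $\sigma^\circ<\min\Sigma(\varphi(\sigma^\circ))$; the other case is symmetric. Combine \eqref{e:gamma} and \eqref{e:sigma} with $e\to0$, the continuity of $\varphi$ and the definition of $\Sigma$. They give $\delta>0$ such that, in all late rounds,
\[
|\sigma-\sigma^\circ|\le2\delta\quad\Longrightarrow\quad\sigma^+-\sigma\ge\delta\eta^2 .
\]
In late rounds we also have $|\sigma^+-\sigma|\le\delta$. If $\sigma$ visits $[\sigma^\circ-2\delta,\sigma^\circ+2\delta]$ in such a round, it leaves through the upper end, because $\sum\eta_k^2=\infty$. It never falls below $\sigma^\circ+\delta$ afterwards. So $\sigma^\circ$ is not a limit point of $\sigma$, and by \eqref{e:triple} the triple approaches $\mathcal X$.

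The increments of $X(\sigma)$ tend to zero, so the triple converges when $\mathcal X$ is finite. With Proposition \ref{p:nash}, this proves 1).

\emph{Step 6: the network settles.} Let $\nu\to0$ and take any sequence $t_m\to\infty$. Since $\sigma^+-\sigma\to0$ and $T_k\ge1$, \eqref{e:triple} shows that a subsequence of $v(t_m+\cdot)$ converges locally uniformly to a constant $v^\star$ with $\ones^\top v^\star=0$. By the Arzel\`a--Ascoli theorem, a further subsequence of $(\xi,y)(t_m+\cdot)$ converges to a bounded solution on $\R$ of the undisturbed network with input $v^\star$. Along that solution,
\[
V=\tfrac12y^\top My+H(\xi)-\xi^\top v^\star\quad\text{satisfies}\quad\dot V=-y^\top Dy .
\]
Thus $y\in L^2(\R)$. Both $y$ and $\dot y$ are uniformly continuous, so Barbalat's lemma gives $y,\dot y\to0$ and hence $\nabla H(\xi)\to v^\star$ as $t\to\pm\infty$. By the injectivity in Lemma \ref{l:bounded}, $\xi$ has the same limit at both ends. Therefore $V$ is constant, $y\equiv0$ and $\nabla H(\xi)\equiv v^\star$.

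The sequence $t_m$ was arbitrary, so the original solution has $y\to0$ and $\nabla H(\xi)-v\to0$. Using injectivity once more proves 2).

\emph{Step 7: the rate.} Let the limit $X(\sigma^\star)$ be regular. Then $q\to\varphi(\sigma^\star)$ and $\gamma\to\sigma^\star$, so $f=\sigma-\sigma^\star\to0$ by \eqref{e:sigma} and Lemma \ref{l:recursion}. Since the $\pi_i'$ are Lipschitz near $\varphi(\sigma^\star)$,
\[
\gamma-\sigma=-h(\sigma)+O(|e|+a),\qquad h(\sigma)=O(|f|).
\]
By \eqref{e:regular}, \eqref{e:sigma} and \eqref{e:e}, there is $c_1>0$ such that
\begin{align*}
|f^+|&\le(1-\kappa\eta^2)|f|+c_1\eta^2(|e|+a),\\
|e^+|&\le(1-\eta\underline\sigma/d)|e|+c_1\eta^2(|e|+|f|)+c_1a\eta .
\end{align*}
Put $N=|f|+\kappa|e|/(2c_1)$. Because $\eta^2=o(\eta)$, we get $N^+\le(1-\kappa\eta^2/2)N+O(a\eta)$. By Lemma \ref{l:recursion} and \eqref{e:triple}, the error in round $k$ is $O(a_k/\eta_k)$.

It remains to convert rounds into time. For $j\le k$, \eqref{e:schedule} gives $a_{j+1}^{-2}-a_j^{-2}\ge2\eta_k^3a_j^{-2}$. Hence, during round $k$,
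\[
t\le4\sum_{j\le k}T_j\le2\eta_k^{-5}a_{k+1}^{-2}\le8\eta_k^{-5}a_k^{-2},
\]
so $a_k/\eta_k\le\sqrt8\,t^{-1/2}\eta_k^{-7/2}$. The two special cases in 3) follow from $t\ge T_{k-1}\ge\exp((k-1)^{1/4})$ and from $k\le t$, respectively.
\end{proof}

The weights can be produced by randomized leader election, in the spirit of \cite{itai}. Let $w_i\in\{0,1\}$ be initialized arbitrarily. In each round node $i$ tosses two independent fair bits $\beta_i$ and $\beta_i'$. In an additional window, numbered 4, it applies $P_{gi}=z_i+a_kw_i\beta_i$ and $p_i=q_i$. It computes $A_i=(Y_i^1-Y_i^0)/a_k$ and $B_i=(Y_i^4-Y_i^0)/a_k$, and replaces $w_i$ by $\beta_i'$ if
\[
A_i<\eta_k\qquad\text{or}\qquad\eta_k<B_i<A_i-\eta_k .
\]

\begin{corollary}\label{c:random}
Under Assumptions \ref{a:cost}--\ref{a:net}, the conclusions of Theorem \ref{t:main} hold almost surely for this controller, which uses neither $n$ nor node labels.
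\end{corollary}
\begin{proof}
Let $m=\sum_iw_i$ and $m'=\sum_iw_i\beta_i$. Lemma \ref{l:average} gives $A_i=m/d+o(\eta_k)$ and $B_i=m'/d+o(\eta_k)$. So in late rounds all nodes replace their weights if $m=0$ or $0<m'<m$, and none does otherwise. In particular, the weights stop changing once $m=1$.

Consider the event that $\sum_i\beta_i'=1$ and, in case $m\ge2$, also $0<m'<m$. Given the past, it has probability at least $n2^{-n-1}$, so almost surely it occurs infinitely often. After a late occurrence the weights are constant and sum to one. The proof of Theorem \ref{t:main} uses only late rounds, and the extra window changes only a constant in Step 7.
\end{proof}

\section{Case study: linear-quadratic markets}\label{s:case}
Linear-quadratic markets are enough to show which features of Theorem \ref{t:main} are forced by ignorance of the demand.

\subsection{Unknown demand}
Fix a network with strictly convex quadratic $H_{ij}$ and an initial state. Let $C_i(z)=z^2/2$ and $\bar P_i=1$. An \emph{instance} $(\ell,\sigma,\nu)$ consists of the demands
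\[
\pi_i(p)=[\ell-\sigma p]_+/n,\qquad0<\ell\le\sigma,
\]
which come from linear-quadratic utilities, and a bounded integrable disturbance $\nu$ tending to zero. Its unique Cournot-Nash triple is regular. It has a price $q^\star\in(0,1)$ and equal productions $z^\star=\sigma q^\star/(1+\sigma)$, so that
\begin{equation}\label{e:identify}
\sigma=z^\star/(q^\star-z^\star).
\end{equation}
Let $\err(t)$ be the distance from $(P_g,P_d,p)(t)$ to this triple.

Consider any deterministic causal map from $(x,y)$ to $(P_g,p)$ for which the closed loop has a unique bounded solution on every finite interval. It may be centralized and may depend on the network and the costs, but not on the instance. Call it \emph{universal} if $\err(t)\to0$ for every instance. The controller of Theorem \ref{t:main} is universal.

\begin{theorem}\label{t:lower}
Every universal controller has the following properties.
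\begin{enumerate}
\item For every instance, $\int_0^\infty|p(t)-q^\star\ones|\,dt=\infty$.
\item For some instance, $\limsup_{t\to\infty}\sqrt t\,\err(t)>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take an instance and its solution, together with $\delta>0$ and $\tau\in(0,\infty]$. Rotate the demand about the equilibrium by setting $(\tilde\ell,\tilde\sigma)=(\ell+\delta q^\star,\sigma+\delta)$, and note that $\tilde\ell\le\tilde\sigma$. Define
\[
\tilde\nu_i(t)=\nu_i(t)+\tilde\pi_i(p_i(t))-\pi_i(p_i(t))\quad\text{for }t\le\tau,
\]
and $\tilde\nu=\nu$ afterwards. The original solution also solves the rotated closed loop up to time $\tau$, and
\begin{equation}\label{e:rotate}
|\tilde\nu(t)-\nu(t)|\le\delta|p(t)-q^\star\ones| .
\end{equation}

If the integral in 1) were finite, the rotation with $\tau=\infty$ would be an instance. One solution would then converge to two triples, which differ by \eqref{e:identify}. This proves 1).

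Suppose that 2) fails. Then every instance has $\err(t)=o(t^{-1/2})$, and so $\int_0^t\err=o(\sqrt t)$. Start from the instance $(1,1,0)$. Obtain instance $m+1$ from instance $m$ by the rotation with $\tau=t_m$ and $\delta=t_m^{-1/2}$. By \eqref{e:rotate}, we can choose increasing times $t_m\ge4^m$ so large that
\[
\sqrt{t_m}\,\err_m(t_m)\le2^{-m},\qquad
\|\nu_{m+1}-\nu_m\|_{L^1}+\|\nu_{m+1}-\nu_m\|_{L^\infty}\le2^{-m}.
\]
The parameters converge. The compactly supported $\nu_m$ converge in both norms, so the limit $(\ell_\infty,\sigma_\infty,\nu_\infty)$ is an instance.

On $[0,t_m]$, the signal $\nu_i-\pi_i(p_i)$ evaluated along solution $m$ is the same for all later instances, and hence for the limit. So the limit instance has the same solution as instance $m$ on $[0,t_m]$. Their Cournot-Nash triples therefore differ by at most $\err_m(t_m)+\err_\infty(t_m)=o(t_m^{-1/2})$. The right side of \eqref{e:identify} is Lipschitz near the limiting triple, so $\sigma_\infty-\sigma_m=o(t_m^{-1/2})$. This contradicts $\sigma_\infty-\sigma_m\ge t_m^{-1/2}$.
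\end{proof}

\begin{remark}[No rest point]
Item 1) excludes exponential convergence. Moreover, if an undisturbed closed loop rests at the Cournot-Nash triple, then $\tilde\nu=0$, and the same state is a wrong rest point for the rotated demand. A controller that converges from all initial states for all these demands thus has no rest point, even when disturbances are excluded.
\end{remark}

\begin{remark}[Concavity cannot simply be dropped]
Take $n=1$ and the instance $(1,1,0)$, for which $q^\star=2/3$, $z^\star=1/3$ and the profit is $1/6$. Change the demand above the price $3/4$ so that it decreases linearly to zero at the price $4$. Assumption \ref{a:demand} still holds, but producing $1/8$ now earns $37/128>1/6$. The disturbance that compensates the change is bounded and eventually zero. Under that disturbance a universal controller still converges to the old triple, which is no longer an equilibrium, although one exists.
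\end{remark}

\begin{remark}[Symmetry must be broken]
This is the covering argument of \cite{angluin}. Take a ring of identical nodes with identical initial states, $\nu=0$ and $\ell=\sigma=n$. Suppose all nodes run one deterministic law that does not depend on $n$, possibly with messages between neighbors. By symmetry, the local signals do not depend on $n$. By \eqref{e:identify}, they can approach the correct limit for at most one $n$. Some device such as the weights or the coin tosses is therefore needed.
\end{remark}

\subsection{Known local slopes}
A stable rest point is recovered if the nodes know $n$ and their own slopes and can communicate. Consider the market of Example \ref{x:lq} without capacities or freezing, with the triple $(P_g^\star,P_d^\star,p^\star)$ of \cite[(29)]{dpm}. The controller and estimator proposed in \cite{dpm} are
\begin{equation}\label{e:dpm}
\begin{aligned}
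P_g&=K(p-b_g),&\mathcal T\dot p&=-Lp-(K+Q_d^{-1})y,\\
\dot\chi&=R_c^\top\hat\alpha,&\dot{\hat\alpha}&=\ones/n-Q_d^{-1}\hat\alpha-R_c\chi .
\end{aligned}
\end{equation}
Here $Q_d=\diag(Q_{di})$, the matrix $\mathcal T$ is positive diagonal, and $L$ and $R_c$ are the weighted Laplacian and the incidence matrix of a connected graph. We use the estimate online through $K=\diag(([\hat\alpha_i]_++Q_{gi})^{-1})$. The component of $\chi$ in $\ker R_c$ is constant and has no effect, so we discard it.

\begin{proposition}
Let $\nu=0$, let the $H_{ij}$ be $C^1$ and strictly convex, and let $\nabla H(\bar\xi)=P_g^\star-P_d^\star$ for some $\bar\xi\in\Xi$. In the coordinates $(\xi,y,p,\chi,\hat\alpha)$, the system \eqref{e:net}, \eqref{e:dpm} has a globally asymptotically stable equilibrium at which $(P_g,P_d,p)=(P_g^\star,P_d^\star,p^\star\ones)$.
\end{proposition}
\begin{proof}
The vector $\ones/n-\alpha^*Q_d^{-1}\ones$ has zero sum, so it equals $R_c\bar\chi$ for a unique $\bar\chi\perp\ker R_c$. Put $\tilde p=p-p^\star\ones$ and $\tilde\alpha=\hat\alpha-\alpha^*\ones$, and let $K^*$ be the value of $K$ at $\tilde\alpha=0$. Add the energy of the estimator to the Lyapunov function of \cite{dpm}:
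\[
V=\tfrac12y^\top My+\tfrac12\tilde p^\top\mathcal T\tilde p+H(\xi)-H(\bar\xi)-\nabla H(\bar\xi)^\top(\xi-\bar\xi)+\tfrac c2\big(|\tilde\alpha|^2+|\chi-\bar\chi|^2\big).
\]
This function is positive definite and radially unbounded, and
\[
\dot V=-y^\top Dy-p^\top Lp-c\,\tilde\alpha^\top Q_d^{-1}\tilde\alpha+y^\top(K-K^*)(p^\star\ones-b_g).
\]
Since $K$ is globally Lipschitz in $\hat\alpha$, for large $c$ we have $\dot V\le0$, with equality only if $y=0$, $Lp=0$ and $\tilde\alpha=0$. On a solution confined to this set, the estimator equation gives $\chi=\bar\chi$. Summing the network equations gives $\tilde p=0$, and strict convexity then gives $\xi=\bar\xi$. The invariance principle yields the claim.
\end{proof}

\section{Conclusions}\label{s:concl}
Under Assumptions \ref{a:cost}--\ref{a:net}, local outputs and a shared clock, with weights or coin tosses to break symmetry, suffice to steer a network to the Cournot candidates of an unknown market. The candidates are Cournot-Nash triples when profits are concave. At regular equilibria, the convergence exponent equals the best that a deterministic centralized controller can guarantee under unknown demand and integrable disturbances. The results are asymptotic, and we have not studied transient performance. It remains open whether Assumption \ref{a:net}(a) can be weakened to feasibility of the equilibrium injection alone when flows saturate.

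\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{l:supply}]
Let $z=s_i(q,\sigma)$ and $z'=s_i(q',\sigma')$. Adding the two inequalities \eqref{e:vi} and using the monotonicity of $C_i'$ gives
\[
(z-z')^2\le\sigma(z-z')\big[q-q'+z'(1/\sigma'-1/\sigma)\big].
\]
Both monotonicity and the local Lipschitz property follow. If $q>C_i'(0)$, choose $c\in(0,\bar P_i]$ with $q-c-C_i'(c)>0$. The objective defining $s_i$ then increases on $[0,c\min\{\sigma,1\}]$, which proves 1).

Since $s_i(0,\sigma)=0$, we have $F(0,\sigma)=-\pi(0)<0$, while $F(\bar q,\sigma)>0$ by 1). On $[0,\bar q]$ the difference quotients of $F(\cdot,\sigma)$ are at least $\underline\sigma$. Also, $F$ is nondecreasing and locally Lipschitz in $\sigma$. These facts give 2).
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:bounded}]
Both cases add a small cross term to the energy, a standard device used for this network in \cite{weitenberg}. Case (b) is in the spirit of input-to-state stability with multiple invariant sets \cite{angeli}.

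\emph{Case (a).} For $v\in\mathcal B$, the function $H(\xi)-v^\top\xi$ is strictly convex on $\Xi$. It has a critical point there by assumption, so it is radially unbounded. The same is true of $G(\xi)=\min_{v\in\mathcal B}(H(\xi)-v^\top\xi)$, since the minimum is attained at one of finitely many vertices. Let
\[
W=\tfrac12y^\top My+H(\xi)+\epsilon\big[\xi^\top(My-\mu)+\tfrac12\xi^\top D\xi\big].
\]
For small $\epsilon>0$, $W$ is radially unbounded in $(\xi,y)$ and bounded on compact sets, uniformly in $t$. Since $\xi^\top D\dot\xi=\xi^\top Dy$,
\[
\dot W=-y^\top Dy+y^\top(v+\nu)+\epsilon\dot\xi^\top(My-\mu)+\epsilon\xi^\top(v-\nabla H(\xi)).
\]
Here $\dot\xi$ is linear in $y$, and $\xi^\top\nabla H(\xi)\ge H(\xi)-H(0)$. For small $\epsilon$ we obtain $\dot W\le-c_1|y|^2-\epsilon G(\xi)+c_2$ with $c_1,c_2>0$. This is negative outside a compact set, so $W$ and $(\xi,y)$ are bounded and the solution is global. Strict convexity makes $\nabla H$ injective on all of $\Xi$.

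\emph{Case (b).} Since $\nabla U$ is bounded, solutions are global and $y$ is bounded. The function $U$ is periodic on $\Xi$ and its critical points are nondegenerate, so they are finite in number modulo the periods. Hence there is $\rho>0$ such that the closed balls of radius $\rho$ about them are disjoint and $\nabla U$ is injective on each. Moreover, $|\nabla U(\xi)|$ is at least a positive constant times the distance from $\xi$ to the critical set.

Below, $\epsilon$ and $c_1,\dots,c_4$ are positive constants independent of $\lambda$ and of the solution. Set
\[
W=\tfrac12y^\top My+\lambda U+\epsilon\nabla U^\top My,\qquad G=|y|^2+\lambda|\nabla U|^2 .
\]
Then
\[
\dot W=-y^\top Dy+y^\top(v+\nu)+\epsilon\big[y^\top\nabla^2U\,My+\nabla U^\top(v+\nu-Dy)-\lambda|\nabla U|^2\big].
\]
For small $\epsilon$ this gives $\dot W\le-2c_1G+c_2$. Outside $\Omega=\{G\le c_2/c_1\}$ we thus have both
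\[
\dot W\le-c_2\qquad\text{and}\qquad\dot W\le-2c_1\sqrt\lambda\,|y|\,|\nabla U| .
\]
Since $W$ is bounded along the solution, every stay outside $\Omega$ is finite. On $\Omega$, the point $\xi$ is within $O(\lambda^{-1/2})$ of a critical point $\xi^c$, and Taylor's formula gives $|W-\lambda U(\xi^c)|\le c_3$. Take $\lambda_0$ so large that this distance is less than $\rho/2$.

Call an excursion from $\Omega$ back to $\Omega$ \emph{long} if $\xi$ leaves the ball in which it started. A long excursion crosses the shell $\rho/2\le|\xi-\xi^c|\le\rho$, where $|\nabla U|$ is bounded away from zero. As $\dot\xi$ is linear in $y$, it lowers $W$ by at least $c_4\sqrt\lambda$. Enlarge $\lambda_0$ so that $c_4\sqrt{\lambda_0}>2c_3$. Then each long excursion ends near a critical point with a strictly smaller value of $U$.

Long excursions cannot accumulate in finite time, because $y$ is bounded. Between consecutive ones, $\xi$ stays in a single ball. There are finitely many critical values, hence finitely many long excursions, and $\xi$ eventually remains in one ball.
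\end{proof}

\begin{proof}[Proof of Lemma \ref{l:recursion}]
If $r_k\le\epsilon$, then $[N_{k+1}-\epsilon]_+\le(1-\theta_k)[N_k-\epsilon]_+$. Since $\sum\theta_k=\infty$, the first claim follows. For the second, let $r_k\le c'b_k$. Both choices of $b_k$ satisfy $b_k/b_{k+1}\le1+\eta_k^3\le1+\theta_k/2$ for large $k$. Hence
\[
N_{k+1}/b_{k+1}\le(1-\theta_k/2)N_k/b_k+2c'\theta_k\le\max\{N_k/b_k,4c'\},
\]
and $N_k/b_k$ is bounded.
\end{proof}

\begin{thebibliography}{99}
\bibitem{dpm} C. De Persis and N. Monshizadeh, ``A feedback control algorithm to steer networks to a Cournot-Nash equilibrium,'' arXiv:1803.03593, 2018.
\bibitem{simpson} J. W. Simpson-Porco, ``On stability of distributed-averaging proportional-integral frequency control in power systems,'' arXiv:2003.04461, 2020.
\bibitem{jiang} Y. Jiang, W. Cui, B. Zhang, and J. Cort\'es, ``Stable reinforcement learning for optimal frequency control: A distributed averaging-based integral approach,'' arXiv:2205.00411, 2022.
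\bibitem{zhang} J. Zhang and E. Modiano, ``Joint frequency regulation and economic dispatch using limited communication,'' arXiv:1805.10516, 2018.
\bibitem{liu} X. Liu and V. Dvorkin, ``Online electricity pricing from frequency measurements,'' arXiv:2604.09931, 2026.
\bibitem{powertalk} M. Angjelichinoski, \v{C}. Stefanovi\'c, and P. Popovski, ``Modemless multiple access communications over powerlines for DC microgrid control,'' arXiv:1609.04216, 2016.
\bibitem{belgioioso} G. Belgioioso, D. Liao-McPherson, M. Hudoba de Badyn, S. Bolognani, R. S. Smith, J. Lygeros, and F. D\"orfler, ``Online feedback equilibrium seeking,'' arXiv:2210.12088, 2022.
\bibitem{agarwal} A. Agarwal, J. W. Simpson-Porco, and L. Pavel, ``Model-free game-theoretic feedback optimization,'' in \emph{Proc. European Control Conf.}, 2023.
\bibitem{wen} L. Wen, Z. Ren, G. Zeng, L. Wang, and A.-G. Wu, ``Nash equilibrium seeking without agent communications,'' arXiv:2612.18109, 2026.
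\bibitem{frihauf} P. Frihauf, M. Krsti\'c, and T. Ba\c{s}ar, ``Nash equilibrium seeking in noncooperative games,'' \emph{IEEE Trans. Autom. Control}, vol. 57, 2012.
\bibitem{krilasevic} S. Krila\v{s}evi\'c and S. Grammatico, ``Learning generalized Nash equilibria in multi-agent dynamical systems via extremum seeking control,'' arXiv:2007.11437, 2020.
\bibitem{bravo} M. Bravo, D. S. Leslie, and P. Mertikopoulos, ``Bandit learning in concave $N$-person games,'' arXiv:1810.01925, 2018.
\bibitem{kw} J. Kiefer and J. Wolfowitz, ``Stochastic estimation of the maximum of a regression function,'' \emph{Ann. Math. Statist.}, vol. 23, 1952.
\bibitem{borkar} V. S. Borkar, ``Stochastic approximation with two time scales,'' \emph{Syst. Control Lett.}, vol. 29, 1997.
\bibitem{sy} F. Szidarovszky and S. Yakowitz, ``A new proof of the existence and uniqueness of the Cournot equilibrium,'' \emph{Int. Econ. Rev.}, vol. 18, 1977.
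\bibitem{broder} J. Broder and P. Rusmevichientong, ``Dynamic pricing under a general parametric choice model,'' \emph{Oper. Res.}, vol. 60, 2012.
\bibitem{tx} J. N. Tsitsiklis and Y. Xu, ``Efficiency loss in a Cournot oligopoly with convex market demand,'' \emph{J. Math. Econ.}, vol. 53, 2014.
\bibitem{itai} A. Itai and M. Rodeh, ``Symmetry breaking in distributed networks,'' \emph{Inf. Comput.}, vol. 88, 1990.
\bibitem{angluin} D. Angluin, ``Local and global properties in networks of processors,'' in \emph{Proc. ACM Symp. Theory of Computing}, 1980.
\bibitem{weitenberg} E. Weitenberg, C. De Persis, and N. Monshizadeh, ``Exponential convergence under distributed averaging integral frequency control,'' arXiv:1608.03798, 2016.
\bibitem{angeli} D. Angeli and D. Efimov, ``Characterizations of input-to-state stability for systems with multiple invariant sets,'' \emph{IEEE Trans. Autom. Control}, vol. 60, 2015.
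\end{thebibliography}

\end{document}
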